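# The Price of a Random Walk in Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best regret of a lazy reversible walk that closely tracks the mixture forecaster with one step per round, using proposals that ignore the costs. On a product of $\nu$ Euclidean balls in $\mathbb R^n$, for learning rates at most $1$ and horizons $T\ge \mathrm{poly}(n)$, every fixed prior and every proposal kernel incur regret $\Omega(\sqrt{n\nu T})$ on linear costs, which is $\sqrt n$ times the minimax rate. For $T\ge\mathrm{poly}(n,\nu)$, a Dikin Walk with a suitable prior attains $O(\sqrt{n\nu T})$ on every body with a $\nu$-self-concordant barrier. On the cube, the factor $\sqrt n$ disappears if the prior is random and hidden from the adversary.

## 1 Introduction

Narayanan and Rakhlin [16] showed that online linear optimization can be solved by a single step of a Markov chain per round. Their chain proposes a point from a Gaussian shaped by a self-concordant barrier, and consults the costs only to accept or reject it. Its law stays close to the Gibbs distribution of the mixture forecaster. Its regret is $O(n^3\nu^2\sqrt{TD})$, where $\nu$ is the barrier parameter and $D$ is the divergence of the comparator from the prior.

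Their design leaves much freedom: the prior, the learning rate, the proposal and the acceptance rule. We ask how small the regret can be when all four are optimized, while the walk is still required to track its Gibbs distribution. For $\nu\le n$, long horizons and learning rates at most $1$, the worst case over bodies is $\Theta(\sqrt{n\nu T})$, with no logarithmic gap. With $b\le n$ steps per round it is $\Theta(\sqrt{n\nu T/b})$.

The lower bound is the main result. It needs no logconcavity or smoothness of the prior, and no locality or symmetry of the proposal. The obstruction is that an accept/reject decision carries one bit about the costs, whereas the mean of the Gibbs distribution has $n$ coordinates. The bound does assume that the adversary knows the prior. An example on the cube shows that this assumption is necessary.

**Prior work:** Optimizing the learning rate in the estimates of [16, 17] gives regret $O(n^{3/2}\nu\sqrt{TD})$, or $O(n^2\nu\sqrt{T\log T})$ against the best point. On polytopes, Chen and Kook [5] and Lu [14] recently obtained relaxation time $\tilde O(n^2)$ for a weighted Dikin Walk. Inserted into the same argument, this gives regret $\tilde O(n^{3/2}\sqrt T)$. Our upper bound is $O(n\sqrt T)$ when $\nu=O(n)$. The spectral gap estimate behind it is of a known kind: it follows Gopi et al. [8] and Kook and Vempala [11].

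The closest lower bound that we know of is due to Caracciolo, Pelissetto and Sokal [4], who bound the autocorrelation time of an energy-like observable of a Metropolis chain by a specific heat. Other limits on accept/reject chains appear in [3, 12]. These results concern convergence to a given target. Here the player chooses the family of targets, and the slow observable must be linear and of large enough variance to affect regret.

Several of our tools are borrowed. Counting bits is standard for comparison-based optimization [23]. The relations between dissipation, speed and autocorrelation come from stochastic thermodynamics [20, 21, 22]. The example on the cube is modeled on the perturbed and lazy leaders of Kalai and Vempala [9].

## 2 Main Results

Let $\mathcal K\subset\mathbb R^n$ be a convex body with support function $h(\theta)=\max_{x\in\mathcal K}\langle\theta,x\rangle$. Before the game, Nature fixes affine costs $\ell_1,\dots,\ell_T:\mathcal K\to[-1,1]$. Additive constants play no role, so we write $\ell_t(x)=-\langle g_t,x\rangle$. On round $t$ the player plays $X_t\sim\sigma_{t-1}$, and
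$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell_t(X_t)-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t(x).$$
The letters $c,C$ denote positive absolute constants, and $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence.

Fix a learning rate $\eta>0$ and a prior $\mu_0$, which may be any Borel probability measure on $\mathcal K$. Put
$$\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle}d\mu_0,\qquad d\pi_\theta=e^{\langle\theta,x\rangle-\Lambda(\theta)}d\mu_0,\qquad \Gamma(\theta)=h(\theta)-\Lambda(\theta)\ge0.$$
The Gibbs distribution after round $t$ is $\mu_t=\pi_{\theta_t}$, where $\theta_t=\eta(g_1+\dots+g_t)$.

A *blind walk* is given by $\mu_0$, $\eta$, a starting law $\sigma_0$, a Markov kernel $Q$ on $\mathcal K$, and acceptance probabilities $\alpha_t$. It obtains $X_{t+1}$ from $X_t$ by $b$ steps of the following kind.

> **One blind step from $x$.** With probability $1/2$, stay at $x$. Otherwise draw $Z\sim Q(x,\cdot)$ and move to $Z$ with probability $\alpha_t(x,Z)$.

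The rule $\alpha_t$ may depend on $\ell_1,\dots,\ell_t$ in any way that makes the step reversible with respect to $\mu_t$. The other ingredients may depend on $\mathcal K$, $T$ and $b$, but not on the costs. A proposal outside $\mathcal K$ counts as proposing $x$. The definition covers the Dikin Walk for every local metric and radius, the Ball Walk, and independence samplers. The *tracking error* is the supremum of $d_{TV}(\sigma_t,\mu_t)$ over all $t$ and all cost sequences.

We start by extending the regret equality of [16, Lemma 1] to inexact sampling. In physical terms it is the balance of work and free energy [22].

**Lemma 1.** *Let $\sigma_0,\dots,\sigma_T$ be any laws with $D(\sigma_t\|\mu_t)<\infty$, and put $\delta_t=D(\sigma_{t-1}\|\mu_t)-D(\sigma_t\|\mu_t)$. Then*
$$\eta\,\mathrm{Reg}=\Gamma(\theta_T)+\sum_{t=1}^T\delta_t+D(\sigma_T\|\mu_T)-D(\sigma_0\|\mu_0).$$

For a blind walk, $\delta_t\ge0$ by data processing. We call it the *dissipation* of round $t$.

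For integers $1\le\nu\le n$, let $\mathcal K_{n,\nu}\subset\mathbb R^n$ be a product of $\nu$ unit Euclidean balls of dimensions $\lfloor n/\nu\rfloor$ or $\lceil n/\nu\rceil$. It has the $\nu$-self-concordant barrier $-\sum_j\log(1-|x^{(j)}|^2)$. For $T\ge\nu$ its minimax regret is $\Theta(\sqrt{\nu T})$: gradient descent [25] gives the upper bound, and $\lfloor T/\nu\rfloor$ random signs on each factor give the lower bound.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $1\le\nu,b\le n$ and $T\ge Cn^{13}$. Consider a blind walk on $\mathcal K_{n,\nu}$ with $b$ steps per round, $\eta\le1$, $D(\sigma_0\|\mu_0)\le\eta$, and tracking error at most $cn^{-4}$. Then for some cost sequence,*
$$\mathrm{Reg}\ge c\sqrt{n\nu T/b}.$$

For large $T$, the hypotheses include the regime of [16], where $\eta$ and the tracking error both tend to zero. We have not optimized the exponents $4$ and $13$. The theorem makes no claim about constant tracking error, nonreversible chains, or proposals that depend on time or on the costs.

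The Dikin Walk matches this bound. It keeps the step radius of order $1/n$ used in [16]. We modify the barrier and the prior.

**Theorem 3.** *Let $F$ be a $\nu$-self-concordant barrier for a convex body $\mathcal K$, normalized so that $\min F=F(0)=0$. Let $1\le b\le n$, $T\ge3$ and $T\ge Cn^5\nu\log^2T$. Set*
$$\beta=400n^2,\qquad \kappa=\log T,\qquad B(x)=\beta\big(F(x)+\kappa F(x/2)\big),\qquad \eta=\beta\kappa\sqrt{\frac{\nu b}{nT}}.$$
*Take $\sigma_0=\mu_0\propto e^{-B}$, proposals $N\big(x,(n\nabla^2B(x))^{-1}\big)$, and the Metropolis-Hastings rule. Then $\eta\le1$, the tracking error is at most $C\sqrt{n^3\nu\log T/T}$, and for every cost sequence*
$$\mathrm{Reg}\le C\sqrt{n\nu T/b}.$$

On $\mathcal K_{n,\nu}$ with $T\ge Cn^{13}$, this walk satisfies the hypotheses of Theorem 2, so it is optimal in that class. The one-step rates are $\sqrt{nT}$ on the ball and $n\sqrt T$ on the cube. Reaching the minimax rate takes $\Theta(n)$ steps per round. This quantifies the analogy drawn in [16] between one random step and one Newton step of [1].

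In Theorem 2, Nature knows the prior, though not the coins of the walk. Hiding one linear term of the prior changes the answer.

**Theorem 4.** *Let $\mathcal K=[-1,1]^n$, $n\ge2$ and $T\ge Cn^7\log^2n$. There are a measure $\bar\mu$, a proposal $Q$, a rate $\eta\le1$ and a random vector $\xi$ with the following properties. For every value of $\xi$, the one-step Metropolis walk with $\sigma_0=\mu_0\propto e^{\langle\xi,x\rangle}\bar\mu$ has tracking error at most $Cn^{7/2}\log n/\sqrt T$. For every cost sequence that does not depend on $\xi$,*
$$\mathbb E_\xi\,\mathrm{Reg}\le C\sqrt{nT}.$$

For large $T$, each of these walks has worst-case regret $\Omega(n\sqrt T)$ by Theorem 2. A random one is nevertheless minimax optimal up to a constant.

## 3 Following a Gibbs distribution with blind proposals

**Sketch of the Analysis.** Low regret forces the means of the tilts $\pi_\theta$ to fill a cube. Hence many tilts have well-spread means but are hard to tell apart from one sample (Lemma 5). Running the chain for $n$ steps reveals only $n$ more bits, so for some tilt the average of these steps remains far from the mean (Lemma 6). Reversibility turns this into a slowly changing function that is correlated with a coordinate. Nature then moves the tilt back and forth along that coordinate. The walk must follow, and doing so dissipates (Lemmas 7 and 8). Section 3.3 treats the upper bounds. The lemmas are proved in Section 4 and Appendix A.

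### 3.1 Finding a Slow Tilt

In Sections 3.1 and 3.2 we fix a walk as in Theorem 2 and write $\varepsilon$ for its tracking error. We use only that $\mathcal K=\mathcal K_{n,\nu}$ is symmetric and that
$$[-a,a]^n\subset\mathcal K\subset[-1,1]^n\cap\{|x|\le\sqrt\nu\},\qquad a=\sqrt{\nu/(2n)}.\tag{1}$$
Set
$$R=\frac{1}{60000}\sqrt{n\nu T/b},\qquad H=\eta R,\qquad s=\sqrt{\frac{\nu}{2H}}.$$
Since $T\ge Cn^{13}$, we have $2\le R\le T/10$. Suppose, for a contradiction, that $\mathrm{Reg}\le R-1$ for every cost sequence. Every $\theta$ with $h(\theta)\le\eta T$ equals $\theta_T$ for some sequence. Lemma 1 therefore gives
$$\Gamma(\theta)\le H\ \text{ whenever } h(\theta)\le\eta T,\qquad \sum_t\delta_t\le H\ \text{ for every sequence}.\tag{2}$$

**Lemma 5.** *We have $H\ge n/4$. Moreover, there are a Borel set $Y$ of volume at least $(s/25)^n$ and a continuous map $y\mapsto\theta(y)$ on $Y$ such that $\pi_{\theta(y)}$ has mean $y$, $h(\theta(y))\le2H$, and $D(\pi_{\theta(y)}\|\pi_{\theta(y')})\le n/4$ for all $y,y'\in Y$.*

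We compare every acceptance rule with that of Metropolis and Hastings, as in [24]. Let $m$ be the sum of $\mu_0(dx)Q(x,dz)$ and its transpose, and let $q(x,z)$ be the density of the former with respect to $m$. With $p_\theta=d\pi_\theta/d\mu_0$, define
$$J_\theta(\varphi)=\frac12\iint(\varphi(z)-\varphi(x))^2\min\{p_\theta(x)q(x,z),\,p_\theta(z)q(z,x)\}\,dm.$$
Let $M_\theta$ be the lazy Metropolis-Hastings kernel for $\pi_\theta$ with proposal $Q$. Then $J_\theta(\varphi)=2\langle\varphi,(I-M_\theta)\varphi\rangle_{\pi_\theta}$.

If a blind step $P$ is reversible for $\pi_\theta$, then off the diagonal $\pi_\theta(dx)P(x,dz)$ is symmetric and at most $\frac12\pi_\theta(dx)Q(x,dz)$. Hence
$$\iint(\varphi(z)-\varphi(x))^2\,\pi_\theta(dx)P(x,dz)\le J_\theta(\varphi).\tag{3}$$
A minimum changes by at most the sum of the changes in its arguments. So if $\varphi$ takes values in an interval of length $w$,
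$$|J_\theta(\varphi)-J_{\theta'}(\varphi)|\le2w^2d_{TV}(\pi_\theta,\pi_{\theta'}).\tag{4}$$

**Lemma 6.** *There are a tilt $\theta$ with $h(\theta)\le2H$ and a coordinate $i$ such that the stationary chain $W_1,\dots,W_n$ with kernel $M_\theta$ satisfies*
$$\mathrm{Var}\Big(\frac1n\sum_{j=1}^n(W_j)_i\Big)\ge\frac{s^2}{2\cdot10^6}.$$

### 3.2 The cost of tracking

The next lemma is a discrete-time speed limit in the sense of [20]. Its proof uses an entropy estimate of the type found in [15].

**Lemma 7.** *Let $P=(I+P')/2$, where $P'$ is a $\mu$-reversible kernel. Let $D(\sigma\|\mu)<\infty$ and $\delta=D(\sigma\|\mu)-D(\sigma P\|\mu)$. For bounded $\varphi$,*
$$|\sigma P(\varphi)-\sigma(\varphi)|^2\le2\delta\iint(\varphi(z)-\varphi(x))^2\,\sigma(dx)P(x,dz).$$

Together with (2), this limits how strongly a slow function can respond to a change of tilt. Define
$$\tau_0=\frac{\eta}{30}\sqrt{\frac{T}{bH}}.$$
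From the definitions and $\eta\le1$,
$$\tau_0^2s^2=\frac{\nu T}{1800\,bR^2}=\frac{2\cdot10^6}{n},\qquad \Big(\frac{\tau_0}{\eta}\Big)^2\ge\frac{T}{900\,bR}\ge\frac{\sqrt T}{n^{3/2}}.\tag{5}$$

**Lemma 8.** *Let $h(\theta)\le2H$ and $\eta\le|\tau|\le\tau_0$. Let $\varphi$ take values in an interval of length $w$, and let $e_i$ be a coordinate vector. Put*
$$\omega=\sup_{0\le r\le1}d_{TV}(\pi_\theta,\pi_{\theta+r\tau e_i}),\qquad E=\min\{w^2,\ J_\theta(\varphi)+w^2(\varepsilon+4\omega)\}.$$
*Then*
$$|\pi_{\theta+\tau e_i}(\varphi)-\pi_\theta(\varphi)|\le2\varepsilon w+\frac{|\tau|}{5\tau_0}\sqrt E.$$

**Proof of Theorem 2.** Take $\theta$ and $i$ from Lemma 6, and write $M=M_\theta$. Expectations and inner products are under $\pi_\theta$. Let $f=\tau_0(x_i-\mathbb Ex_i)$.

*Tails.* Let $f_0=\tau_0(x_i-\mathrm{med}\,x_i)$, where med denotes a median. Apply Lemma 8 with $\tau=\tau_0$ to the indicator of $\{f_0\le0\}$. This is allowed by (5), and for $\varepsilon\le1/40$ it gives
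$$\frac14\le\pi_{\theta+\tau_0e_i}(f_0\le0)\le\frac1{\mathbb Ee^{f_0}}.$$
The same argument applies to $-f_0$, so $\mathbb Ee^{|f_0|}\le8$. Jensen's inequality gives $e^{|\mathbb Ef_0|}\le8$, and therefore
$$\mathbb Ee^{|f|}\le64.\tag{6}$$

*A slow function.* Let $A(z)=n^{-2}\sum_{j,k=1}^nz^{|j-k|}$. The spectrum of $M$ lies in $[0,1]$, where $0\le A(z)\le1$ and $(1-z)A(z)\le2/n$. Lemma 6 and (5) say that
$$v:=\langle f,A(M)f\rangle\ge1/n.\tag{7}$$
Let $w=100n^{1/4}$, and let $\bar f$ be $f$ clipped to $[-w/2,w/2]$. By (6),
$$\|f-\bar f\|^2\le(2/w)^4\,\mathbb Ef^6\le\frac{720\cdot64}{50^4\,n}\le\frac v{100}.$$
Put $\varphi=A(M)\bar f$. Since $A(M)$ is a Markov operator, $|\varphi|\le w/2$. The form $\langle\cdot,A(M)\cdot\rangle$ is positive semidefinite and dominated by the inner product. Hence $\langle f,\varphi\rangle\ge0.9v$ and $\langle\bar f,A(M)\bar f\rangle\le1.21v$. It follows that
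$$J_\theta(\varphi)=2\langle\bar f,(I-M)A(M)^2\bar f\rangle\le\frac4n\langle\bar f,A(M)\bar f\rangle\le\frac{5v}n.$$

*Its response.* Take $\tau=\lambda\tau_0$ with $\lambda=c_1n^{-5/2}$, for a small absolute constant $c_1$. By (6), for $0\le r\le1/2$ the density $e^{rf}/\mathbb Ee^{rf}$ differs from $1+rf$ by at most $Cr^2$ in $L^1$. Thus $\omega\le C\lambda$ and
$$\pi_{\theta+\tau e_i}(\varphi)-\pi_\theta(\varphi)\ge0.9\lambda v-Cw\lambda^2.$$
Choose first $c_1$, and then the constant in $\varepsilon\le cn^{-4}$, so small that
$$w^2(\varepsilon+4\omega)\le\frac1{n^2}\le\frac vn,\qquad Cw\lambda^2+2\varepsilon w\le\frac{0.2\lambda}n\le0.2\lambda v.$$
By (5), $\tau\ge\eta$ once the constant in $T\ge Cn^{13}$ is large enough. Lemma 8 now gives
$$0.7\lambda v\le\frac\lambda5\sqrt{6v/n}.$$
So $v<1/(2n)$, which contradicts (7). Some cost sequence therefore has regret greater than $R-1\ge R/2$. $\square$

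### 3.3 Walks that attain the bounds

For a Metropolis-Hastings walk, write $P_t=M_{\theta_t}^b$, and define
$$\zeta_t=\sup_\varphi\frac{\mathrm{Cov}_{\mu_{t-1}}(\ell_t,\varphi)^2}{\langle\varphi,(I-P_{t-1})\varphi\rangle_{\mu_{t-1}}},$$
the supremum being over nonconstant $\varphi\in L^2(\mu_{t-1})$. This quantity plays the role of the friction in [21]. If $P_{t-1}$ has spectral gap at least $\gamma$, then
$$\mathrm{Var}_{\mu_{t-1}}\ell_t\le\zeta_t\le\gamma^{-1}\mathrm{Var}_{\mu_{t-1}}\ell_t.\tag{8}$$
The next lemma sharpens the $L^2$ recursion of [16].

**Lemma 9.** *Suppose that $\sigma_0=\mu_0$, that $P_0,\dots,P_T$ have spectral gap at least $\gamma\in(0,1]$, and that $\eta\le c\gamma$. Then*
$$\mathrm{Reg}\le\frac{\Gamma(\theta_T)}\eta+C\eta\sum_t\zeta_t,\qquad \max_td_{TV}(\sigma_t,\mu_t)\le C\eta\sqrt{\max_t\zeta_t/\gamma}.$$

**Lemma 10.** *For the prior and proposal of Theorem 3, every $M_\theta$ has spectral gap at least $c/n$.*

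**Proof of Theorem 3.** By Lemma 10 we may take $\gamma=cb/n$. The assumption on $T$ then gives $\eta\le c\gamma\le1$.

The unit Dikin ellipsoid of $F$ at $x/2$ lies in $\mathcal K$, where the costs take values in $[-1,1]$. Hence $g_t^\top\nabla^2F(x/2)^{-1}g_t\le1$. Also $\nabla^2B(x)\succeq\frac{\beta\kappa}4\nabla^2F(x/2)$. The Brascamp-Lieb inequality [2] gives
$$\mathrm{Var}_{\mu_{t-1}}\ell_t\le\mathbb E_{\mu_{t-1}}\big[g_t^\top(\nabla^2B)^{-1}g_t\big]\le\frac4{\beta\kappa},$$
so $\zeta_t\le Cn/(b\beta\kappa)$ by (8).

Let $x^*$ be the best point in hindsight, and let $S=(1-\frac1T)\big((1-\frac1T)x^*+\frac1T\mathcal K\big)$. On $S$ the cumulative cost is within $4$ of its minimum, and $B\le2\beta\nu\kappa$ by (B3) of Appendix A. Moreover, $B\ge0$ everywhere and $\mathrm{vol}\,S\ge(2T)^{-n}\mathrm{vol}\,\mathcal K$. Therefore
$$\Gamma(\theta_T)\le4\eta-\log\mu_0(S)\le4\eta+3\beta\nu\kappa.$$
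Lemma 9 yields
$$\mathrm{Reg}\le4+\frac{3\beta\nu\kappa}\eta+\frac{C\eta Tn}{b\beta\kappa},\qquad d_{TV}(\sigma_t,\mu_t)\le\frac{C\eta n}{b\sqrt{\beta\kappa}}.$$
Substituting $\eta$ proves both claims. $\square$

**Proof of Theorem 4.** In the construction, a coordinate moves slightly inward when it is close to changing sign. The proposal sees this in the state and concentrates on such coordinates. The random tilt ensures that on average there are few of them.

*Construction.* Let $\bar\mu$ be a product measure in which each coordinate takes the values
$$-1,\qquad-(1-\tfrac1n),\qquad1-\tfrac1n,\qquad1$$
with weights $1,n^2,n^2,1$. Call the middle two values *inner*. The proposal makes one of two moves, each with probability $1/2$:

- Pick a uniform coordinate, and switch it between the inner and the outer value of the same sign.
- Pick a uniform inner coordinate, if there is one, and negate it.

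This proposal is symmetric. Let $\Theta=n^2\log(6n^2)$ and $\eta=\Theta\sqrt{n/T}$, and let $\xi$ be uniform on $[-\Theta,\Theta]^n$.

Under $\mu_{t-1}$ the coordinates are independent, and coordinate $i$ has tilt $u=\xi_i+(\theta_{t-1})_i$. Its probabilities $p_1,\dots,p_4$ satisfy
$$p_1/p_2=n^{-2}e^{-u/n},\qquad p_2/p_3=e^{-2u(1-1/n)},\qquad p_4/p_3=n^{-2}e^{u/n}.$$
Given the other coordinates, it moves on a path with three edges. Let $m_e$ be the smaller endpoint probability of the edge $e$. The stationary flow across $e$ is $c_e=m_e/(4n)$ for the two end edges and $c_e=m_e/(4k)$ for the middle edge. Here $k\le n$ is one plus the number of other inner coordinates. The Dirichlet form of the walk is $\sum_i\mathbb E\sum_ec_e(\nabla_e\varphi)^2$, where $\nabla_e\varphi$ is the increment of $\varphi$ along $e$ in coordinate $i$.

*Spectral gap.* The sequence $p_1,\dots,p_4$ is unimodal, so $p_jp_l\le m_e$ whenever $e$ lies between $j$ and $l$. Summing over the six pairs, the variance of $\varphi$ in coordinate $i$ is at most $18\sum_em_e(\nabla_e\varphi)^2$. By tensorization of variance, the gap is at least $\gamma=1/(72n)$. The assumption on $T$ gives $\eta\le c\gamma$, and the tracking bound follows from Lemma 9 and (8).

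*Average friction.* Let $j_e\ge0$ be the covariance of $x_i$ with the indicator that $x_i$ lies to the right of $e$. It is the $u$-derivative of the probability of that event, so $\int_{\mathbb R}j_e\,du=1$. Since $\mathrm{Cov}(x_i,\varphi)=\mathbb E\sum_ej_e\nabla_e\varphi$, the Cauchy-Schwarz inequality gives
$$\zeta_t\le\sum_i(g_t)_i^2\;\mathbb E\sum_ej_e^2/c_e.\tag{9}$$

For the middle edge and $u\ge0$ we have $j_e\le2(p_1+p_2)\le4p_2=4m_e$. The case $u\le0$ is symmetric. Thus $\int j_e^2/c_e\,du\le16k$.

For the right edge, $j_e=p_4(1-\mathbb Ex_i)$. If $u\ge n\log n$, then
$$1-\mathbb Ex_i\le p_3/n+2(p_1+p_2)\le5p_3/n,$$
so $j_e/c_e\le20$. If $u<n\log n$, then $m_e=p_4$ and $j_e/c_e\le8n$. The integral of $j_e$ over this second range is the value of $p_4$ at $u=n\log n$, which is at most $1/n$. Thus $\int j_e^2/c_e\,du\le28$, and the same holds for the left edge.

Over the choice of $\xi$, the $n$ tilts are independent with densities at most $1/(2\Theta)$. A coordinate is therefore inner with probability at most
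$$\frac1{2\Theta}\int_{\mathbb R}\min\{1,2n^2e^{-|u|/n}\}\,du=\frac{n\log(2en^2)}\Theta\le\frac1n.$$
So $k$ has mean at most $2$, and it is independent of $\xi_i$. Since $|g_t|\le1$, (9) gives $\mathbb E_\xi\zeta_t\le44/\Theta$.

Finally, every vertex has prior mass at least $e^{-3n\Theta}$, so $\Gamma\le3n\Theta$. Lemma 9 gives
$$\mathbb E_\xi\mathrm{Reg}\le\frac{3n\Theta}\eta+\frac{C\eta T}\Theta\le C\sqrt{nT}.\qquad\square$$

## 4 Proofs

**Proof of Lemma 5.** Let $z$ be uniform on $\{\pm1\}^n$, and let $r=\min\{an/\nu,\ \eta T/\sqrt{n\nu}\}$. By (1), $ran\le h(rz)\le\eta T$. Hence (2) gives
$$e^{ran-H}\le\mathbb Ee^{\Lambda(rz)}=\int\prod_i\cosh(rx_i)\,d\mu_0\le e^{r^2\nu/2},$$
so $H\ge ran/2$. The second value of $r$ would give $R\ge T/\sqrt8$, which is false. Thus $r=an/\nu$ and $H\ge n/4$. In particular, $s=a\sqrt{n/H}\le2a$.

For $y\in[-a/2,a/2]^n$, minimize $\Lambda(\theta)-\langle\theta,y\rangle$ over $\{h\le\eta T\}$. This function vanishes at $0$, and by (2) it is at least $h(\theta)/2-H$. A minimizer $\theta(y)$ therefore has $h(\theta(y))\le2H<\eta T$, and so $\nabla\Lambda(\theta(y))=y$. As the means fill a cube, $\mu_0$ is not supported on a hyperplane. Hence $\nabla^2\Lambda\succ0$, and $\theta(y)$ is unique and continuous.

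We now use a covering argument in the style of Dudley [6]. Let $\Psi(y)=y/s+s\,\theta(y)$. By (1), $\|\theta(y)\|_1\le2H/a=2an/s^2$, so $\|\Psi(y)\|_1\le2.5\,an/s$. The unit lattice cubes that meet the range of $\Psi$ lie in the $\ell_1$-ball of radius $4.5\,an/s$. Their number is at most
$$\frac{(9an/s)^n}{n!}\le(25a/s)^n.$$
The preimage $Y$ of one of them has volume at least $(s/25)^n$. For $y,y'\in Y$ with tilts $\theta,\theta'$,
$$D(\pi_\theta\|\pi_{\theta'})+D(\pi_{\theta'}\|\pi_\theta)=\langle\theta-\theta',y-y'\rangle\le\tfrac14|\Psi(y)-\Psi(y')|^2\le\frac n4.\qquad\square$$

**Proof of Lemma 6.** Under $\mathbb P$, draw $y$ uniformly from $Y$ and run the stationary chain $W_1,\dots,W_n$ with kernel $M_{\theta(y)}$. Fix $y_0\in Y$. Under $\mathbb P_0$, draw $y$ in the same way, and independently run the kernel $(I+Q)/2$ from $W_1\sim\pi_{\theta(y_0)}$.

For every $\theta$ we have $M_\theta\le2\cdot(I+Q)/2$ as kernels. Each step thus contributes a factor of at most $2$ to $d\mathbb P/d\mathbb P_0$, and Lemma 5 gives
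$$D(\mathbb P\|\mathbb P_0)\le n/4+(n-1)\log2.$$
Let $\bar W=\frac1n\sum_jW_j$, and let $G$ be the event $|\bar W-y|\le10^{-3}s\sqrt n$. A ball of radius $r\sqrt n$ has volume at most $(r\sqrt{2\pi e})^n$, so
$$\mathbb P_0(G)\le\big(25\cdot10^{-3}\sqrt{2\pi e}\big)^n\le e^{-2n}.$$
By data processing,
$$\mathbb P(G)\log\frac1{\mathbb P_0(G)}\le D(\mathbb P\|\mathbb P_0)+\log2\le n.$$
Hence $\mathbb P(G)\le1/2$ and $\mathbb E|\bar W-y|^2\ge ns^2/(2\cdot10^6)$. Since $\mathbb E[\bar W\mid y]=y$, some $y$ and some coordinate have the stated variance. $\square$

**Proof of Lemma 7.** Let $u^2=d\sigma/d\mu$ and $v^2=d(\sigma P)/d\mu$, with $u,v\ge0$. Then $\delta$ is the divergence of $u(x)^2\mu(dx)P(x,dz)$ from the probability measure $v(z)^2\mu(dx)P(x,dz)$. Divergence dominates squared Hellinger distance, so
$$\delta\ge\frac12\int(u-v)^2d\mu+\frac12\iint(u(x)-v(z))^2\mu(dx)P'(x,dz).$$
Writing $u(x)-u(z)=(u(x)-v(z))+(v(z)-u(z))$, we obtain
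$$\iint(u(x)-u(z))^2\mu(dx)P(x,dz)\le2\delta.$$
By reversibility,
$$\sigma P(\varphi)-\sigma(\varphi)=\frac12\iint(u(x)-u(z))(u(x)+u(z))(\varphi(z)-\varphi(x))\,\mu(dx)P(x,dz).$$
Apply Cauchy-Schwarz, the bound $(u(x)+u(z))^2\le2u(x)^2+2u(z)^2$, and reversibility once more. $\square$

**Proof of Lemma 8.** Let $N=\lceil|\tau|/\eta\rceil\le2|\tau|/\eta$. Since $H\ge1/4$, we have $N\le T/4$. Nature first reaches the tilt $\theta$ in $\lceil2R\rceil\le T/2$ rounds. It then sweeps back and forth between $\theta$ and $\theta+\tau e_i$, using $N$ equal increments per sweep. These costs are admissible because $h(\pm e_i)\le1$. At least $T/(4N)$ sweeps are completed.

Consider a step $P$ in round $t$ of a sweep, and let $\sigma$ be the law just before it. Steps in round $t$ do not increase the distance to $\mu_t$, so
$$d_{TV}(\sigma,\mu_t)\le d_{TV}(\sigma_{t-1},\mu_t)\le\varepsilon+2\omega.$$
With (3) and (4), this gives $\iint(\varphi(z)-\varphi(x))^2\sigma(dx)P(x,dz)\le E$.

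Let $d=|\pi_{\theta+\tau e_i}(\varphi)-\pi_\theta(\varphi)|-2\varepsilon w$, and assume $d>0$. By tracking, each sweep changes the walk's expectation of $\varphi$ by at least $d$, in $Nb$ steps. By Lemma 7 and Cauchy-Schwarz, $E>0$ and each sweep dissipates at least $d^2/(2ENb)$. Now (2) gives $H\ge Td^2/(8EbN^2)$, so
$$d^2\le\frac{32\,E\,bH\,\tau^2}{\eta^2T}=\frac{32}{900}\cdot\frac{E\tau^2}{\tau_0^2}\le\frac{E\tau^2}{25\tau_0^2}.\qquad\square$$

**Proof of Lemma 9.** Write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $L^2(\mu_t)$. Put
$$u_t=\frac{d\sigma_t}{d\mu_t}-1,\qquad\tilde u_t=\frac{d\sigma_{t-1}}{d\mu_t}-1,\qquad E_t=\langle u_t,(I-P_t)u_t\rangle_t\ge\gamma\|u_t\|_t^2.$$
By reversibility, $u_t=P_t\tilde u_t$. Since $1-z^2\ge2z^2(1-z)$ on $[0,1]$,
$$\|u_t\|_t^2+2E_t\le\|\tilde u_t\|_t^2.$$

Let $\bar\ell=\ell_t-\mu_{t-1}(\ell_t)$ and $V=\mu_{t-1}(\bar\ell^2)\le\zeta_t$. As $|\bar\ell|\le2$,
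$$\rho:=\frac{d\mu_{t-1}}{d\mu_t}=1+\eta\bar\ell+O\big(\eta^2(\bar\ell^2+V)\big),\qquad\|\bar\ell^2+V\|_{t-1}\le4\sqrt V.$$
Expanding $1+\|\tilde u_t\|_t^2=\mu_{t-1}\big((1+u_{t-1})^2\rho\big)$ gives
$$\|\tilde u_t\|_t^2\le(1+C\eta)\|u_{t-1}\|_{t-1}^2+2\eta\langle u_{t-1},\bar\ell\rangle_{t-1}+C\eta^2V.$$
We have $|\langle u_{t-1},\bar\ell\rangle_{t-1}|\le\sqrt{\zeta_tE_{t-1}}$, so the middle term is at most $E_{t-1}/2+2\eta^2\zeta_t$. Also $C\eta\|u_{t-1}\|_{t-1}^2\le E_{t-1}/2$, because $\eta\le c\gamma$. Hence $a_t=\|u_t\|_t^2+E_t$ satisfies
$$a_t+E_t\le a_{t-1}+C\eta^2\zeta_t,\qquad a_0=0.\tag{10}$$

Since $E_t\ge\gamma a_t/2$, induction gives $a_t\le C\eta^2\max_r\zeta_r/\gamma$. The tracking bound follows from $d_{TV}(\sigma_t,\mu_t)\le\|u_t\|_t$.

Summing (10) gives $\sum_tE_t\le C\eta^2\sum_t\zeta_t$. The excess cost over exact sampling is therefore
$$\sum_t(\sigma_{t-1}-\mu_{t-1})(\ell_t)\le\sum_t\sqrt{\zeta_tE_{t-1}}\le C\eta\sum_t\zeta_t.$$
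For exact sampling, Lemma 1 applies with $\delta_t=D(\mu_{t-1}\|\mu_t)=\log\mu_{t-1}(e^{-\eta\bar\ell})\le C\eta^2\zeta_t$. Adding the two bounds completes the proof. $\square$

**Proof of Lemma 1.** We have $\log(d\mu_{t-1}/d\mu_t)=\eta\ell_t+\Lambda(\theta_t)-\Lambda(\theta_{t-1})$. Integrating against $\sigma_{t-1}$,
$$\delta_t+D(\sigma_t\|\mu_t)-D(\sigma_{t-1}\|\mu_{t-1})=\eta\,\mathbb E\ell_t(X_t)+\Lambda(\theta_t)-\Lambda(\theta_{t-1}).$$
Sum over $t$ and use $\eta\min_x\sum_t\ell_t(x)=-h(\theta_T)$. $\square$

## A Self-concordant barriers

For a convex $C^3$ function $F$ on $\mathrm{int}\,\mathcal K$ that tends to infinity at the boundary, write $\|v\|_x^2=v^\top\nabla^2F(x)v$. It is *self-concordant* if $|D^3F(x)[v,v,v]|\le2\|v\|_x^3$. It is a *$\nu$-self-concordant barrier* if also $\langle\nabla F(x),v\rangle^2\le\nu\|v\|_x^2$, and then $\nu\ge1$. The third-derivative inequality is preserved by sums, affine substitutions, and multiplication by constants at least $1$.

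We use three standard facts [18, Chapter 4], [19, Chapter 2]. Put $r=\|z-x\|_x$.

- **(B1)** If $r<1$, then $z\in\mathrm{int}\,\mathcal K$ and $(1-r)^2\nabla^2F(x)\preceq\nabla^2F(z)\preceq(1-r)^{-2}\nabla^2F(x)$.
- **(B2)** $F(z)\ge F(x)+\langle\nabla F(x),z-x\rangle+r-\log(1+r)$.
- **(B3)** For a $\nu$-barrier with $0\in\mathrm{int}\,\mathcal K$, $F(\lambda x)\le F(0)-\nu\log(1-\lambda)$ for all $x\in\mathcal K$ and $0\le\lambda<1$.

### A.1 Spectral gap of the transition kernel

**Proof of Lemma 10.** Local norms now refer to $B$. Both $B$ and $B/\beta$ are self-concordant. Put $U=B-\langle\theta,\cdot\rangle$, $\mu=\pi_\theta\propto e^{-U}$ and $M=M_\theta$.

*Isoperimetry* (compare [8, 11]). Let $S_1,S_2,S_3$ be a measurable partition of $\mathrm{int}\,\mathcal K$. Suppose that $\|x-y\|_x\ge d$ and $\|x-y\|_y\ge d$ for all $x\in S_1$, $y\in S_2$, where $d>0$. We claim that
$$\mu(S_3)\ge\tfrac d2\,\mu(S_1)\mu(S_2).\tag{11}$$
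By inner regularity we may take $S_1$ and $S_2$ compact.

We use the localization theorem [10] in the following form [7]. Let $f_1,f_2\ge0$ be upper semicontinuous and $f_3,f_4\ge0$ lower semicontinuous. If $\int f_1\int f_2\le\int f_3\int f_4$ for all point masses and all log-affine probability measures on segments, then the inequality holds for all logconcave probability measures. We apply it to the uniform measure on $\mathcal K$, with
$$(f_1,f_2,f_3,f_4)=e^{-U}\big(\mathbf 1_{S_1},\ \mathbf 1_{S_2},\ \tfrac2d\mathbf 1_{S_3},\ 1\big),$$
where $e^{-U}$ is extended by zero. Point masses are immediate, since $f_1f_2=0$. It remains to treat a segment carrying a probability density $e^{-W}$ with $W-B$ affine.

Call a component $(x,y)$ of $S_3$ on the segment a *gap* if one endpoint is in $S_1$ and the other is in $S_2$. Say $W(y)\ge W(x)$, and normalize length by $\|\cdot\|_y$. By convexity, the gap has mass at least $de^{-W(y)}$, and the outward derivative of $W$ at $y$ is nonnegative. By (B2), the mass beyond $y$ is at most
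$$e^{-W(y)}\int_0^\infty(1+r)e^{-r}dr=2e^{-W(y)}.$$
So the product of the masses on the two sides of a gap is at most $2/d$ times the mass of the gap. Every pair of points from $S_1$ and $S_2$ on the segment is separated by a gap. Summing over gaps proves (11).

*Overlap.* Suppose $\|x-y\|_x\le n^{-1/2}$. Choose affine coordinates in which $x=0$ and $\nabla^2B(0)=I$. Let $G_u$ be the proposal density at $u$, so that $G_0$ is the density of $N(0,I/n)$. Off the diagonal, $M$ has density
$$k(u,z)=\tfrac12\min\{G_u(z),\ G_z(u)e^{U(u)-U(z)}\}.$$
Let $\Omega$ be the set of $z$ such that
$$|z|\le10,\qquad n|\langle z,y\rangle|\le10,\qquad\langle\nabla U(0),z\rangle\le-|\nabla U(0)|/\sqrt n.$$
Under $G_0$, the last condition has probability at least $0.15$, and each of the first two fails with probability at most $0.01$. So $G_0(\Omega)\ge0.13$.

By (B1) for $B/\beta$, the eigenvalues of $\nabla^2B$ on $\{|z|\le10\}$ lie between $(1-\frac1{2n})^2$ and $(1-\frac1{2n})^{-2}$. For $z\in\Omega$, the numbers $G_y(z)$, $G_z(y)$ and $G_z(0)$ are therefore within absolute constant factors of $G_0(z)$. Also, by Taylor's theorem and convexity,
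$$U(z)\le U(0)-|\nabla U(0)|/\sqrt n+C\le\min\{U(0),U(y)\}+C.$$
Hence $\int\min\{k(x,z),k(y,z)\}\,dz\ge c_2$ for an absolute constant $c_2>0$.

*Conductance.* Let $\mu(S)\le1/2$, and put
$$S_1=\{x\in S:M(x,S^c)<c_2/2\},\qquad S_2=\{y\notin S:M(y,S)<c_2/2\}.$$
Let $S_3$ be the remainder. By the overlap bound, (11) applies with $d=n^{-1/2}$. If $\mu(S_3)<\mu(S)/2$, then $\mu(S_1)\ge\mu(S)/2$ and $\mu(S_2)\ge1/4$. So in every case $\mu(S_3)\ge\mu(S)/(16\sqrt n)$. By reversibility,
$$\int_SM(x,S^c)\,d\mu\ge\frac{c_2}4\,\mu(S_3).$$
The conductance $\Phi$ is thus at least $c/\sqrt n$. The spectral gap of a lazy reversible chain is at least $\Phi^2/2$ [13], which proves the lemma. $\square$
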